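\documentclass[a4paper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\tT}{\mathrm T}
\DeclareMathOperator{\sgn}{sgn}

\title{Cross-talk from Linear to Cyclic Channels in Second Order TV-type Inpainting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent\textbf{Abstract.}
In this paper we ask how far the linear channels of an image, such as brightness, can move an almost constant cyclic channel, such as hue, in the noise free second order inpainting model of Bergmann and Weinmann. Let the given cyclic values lie within $\delta\le1$ of a constant and the given linear values within $Y\ge\delta$ of a constant. On a horizontal scratch of $L$ pixels, the cyclic part of every minimizer deviates from that constant by at most a fixed multiple of
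\[
\min\bigl\{4^{L/5}\delta,\ (L\delta Y)^{1/2},\ \delta^{1/4}Y^{3/4},\ 1\bigr\}.
\]
If horizontal second differences have at least the weight of vertical ones, a single linear channel attains this order, up to a logarithmic factor in a transition range of $L$. For arbitrary linear data, the scratch problem is equivalent to a convex one when $\delta$ is a small multiple of $4^{-L/5}$. With two unbounded linear channels, minimization to an accuracy given in binary is NP-hard already for $\delta=4^{-L/5+o(L)}$.
\end{abstract}

\section{Introduction}

Much of variational image restoration descends from the total variation (TV) model of Rudin, Osher and Fatemi~\cite{ROF}. Second order terms are commonly added to reduce staircasing and to connect structures across gaps; see, e.g., \cite{CL,PS}. For images with several channels one also has to decide how the channels interact. A standard choice is the Euclidean norm of each finite difference over all channels. Blomgren and Chan~\cite{BC} noted that such a local coupling can smear colors. Duran, Moeller, Sbert and Cremers~\cite{DMSC} compare many couplings with respect to color artifacts.

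Some channels are angles. First order TV for cyclic data was studied by Cremers and Strekalovskiy~\cite{CS}, second order models in~\cite{BLSW}, and their extension to manifolds in~\cite{BBSW}. Bergmann and Weinmann~\cite{BW} combined cyclic and linear channels in a second order model on $(\Sp^1)^m\times\R^n$ with Euclidean coupling. Their main example is the HSV color space. The model is not convex, and their convergence analysis unwraps it to a convex problem under smallness assumptions. These assumptions concern only the cyclic part of the data. According to \cite[Section~3.4]{BW}, large variations of the linear channels do no harm, and the cyclic part of a minimizer is controlled by the cyclic data with a constant that depends on the inpainting region. This constant is not quantified.

This leads to the question of the present paper. \emph{If the given hue is almost constant, how much hue can the other channels create in the inpainted region?}

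For first order models the answer is none, by the truncation argument behind convex hull properties; cf.~\cite{BF}. That argument fails for second differences. A comparison of energies bounds all channels together, and therefore involves the size of the linear data. The closest tools known to us come from linear programming. Weighted least squares solutions are bounded independently of the weights, as shown by Dikin, Stewart~\cite{St} and Todd~\cite{To}, and the bound is governed by the circuits of the matrix; see the survey~\cite{ENV}. Here, however, the weights are not arbitrary. They are produced by channels that solve the same minimization problem. Moreover, the residuals are taken modulo $2\pi$.

Concerning complexity, first order TV problems for cyclic images are NP-hard for unrestricted data~\cite{CS}. For cyclic signals, Storath, Weinmann and Unser~\cite{SWU} solve the first order $L^1$-TV problem exactly in polynomial time.

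\paragraph{Contributions.}
We consider the noise free model of~\cite{BW} with positive second order weights and an inpainting region away from the image border. Let $\delta\le1$ and $Y\ge\delta$ bound the deviations of the cyclic and the linear data from constants.

(i) For every region we give an explicit bound on $\delta$ below which all global minimizers unwrap, whatever the linear data are (Theorem~\ref{thm:unwrap}). In particular, a constant of the kind used in~\cite{BW} does exist.

(ii) For a horizontal scratch of length $L$ and width one we prove the bound stated in the abstract (Theorem~\ref{thm:main}). Suppose that $n\ge1$ and that horizontal second differences have at least the weight of vertical ones. Then the bound is sharp up to a constant outside a transition range $L\asymp\log(Y/\delta)$, where we lose at most a factor $\sqrt L$. So the best constant in (i) has the order $4^{L/5}$. For linear data in $[0,1]$, the worst hue error over all lengths has the order $\delta^{1/4}$. Without linear channels it has the order $\delta$.

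(iii) Two unbounded linear channels can impose arbitrary least squares weights on the pure second differences along a flat side of the region. This gives exponential amplification for rectangles of any height (Corollary~\ref{cor:thick}). For scratches it gives a transition from convexity to NP-hardness, in the weak sense, at $\delta=4^{-L/5+o(L)}$ (Theorem~\ref{thm:np}). In the hard instances all given hues but one are equal.

\paragraph{Outline of the paper.}
Section~\ref{sec:model} recalls the model and defines the quantity we study. In Section~\ref{sec:bounds} we prove the upper and lower bounds. In Section~\ref{sec:appl} we turn to two or more linear channels and treat thick regions and complexity.

\section{The inpainting model and cross-talk between its channels}\label{sec:model}

We recall the model in Subsection~\ref{ss:model} and define cross-talk in Subsection~\ref{ss:cross}. Subsection~\ref{ss:cal} records the form of duality used for the lower bounds.

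We write $\Sp^1=\R/2\pi\Z$ and $\mathcal X=(\Sp^1)^m\times\R^n$ with $m\ge1$. The componentwise representative in $[-\pi,\pi)$ is denoted by $(\cdot)_{2\pi}$, and $\|\cdot\|$ is the Euclidean norm. For $x=(h,y)\in\mathcal X$ we let
\[
|h|=\|(h)_{2\pi}\|,\qquad |x|=\bigl(|h|^2+\|y\|^2\bigr)^{1/2}.
\]
Both satisfy the triangle inequality. For sequences we write $\Delta v_i=v_{i+1}-v_i$ and $\Delta^2v_i=v_{i-1}-2v_i+v_{i+1}$.

\subsection{Inpainting combined cyclic and linear data}\label{ss:model}

Let $\Omega\subset\Z^2$ be finite and nonempty, and let data $f=(f_\Sp,f_\R)$ be given on its complement. An image $x=(h,y)\colon\Z^2\to\mathcal X$ is \emph{admissible} if $x=f$ outside $\Omega$. Only pixels within distance two of $\Omega$ will matter. So we cover finite images in which the two outermost layers of pixels are given.

There are seven types of differences. The first order differences $x_{p+v}-x_p$ with $v=(1,0)$, $(0,1)$, $(1,1)$, $(-1,1)$ have the weights $\alpha_1,\alpha_2,\alpha_3/\sqrt2,\alpha_4/\sqrt2$. The second order differences
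\begin{align*}
a_{i,j}(x)&=x_{i-1,j}-2x_{i,j}+x_{i+1,j},\\
b_{i,j}(x)&=x_{i+1,j+1}-x_{i+1,j}-x_{i,j+1}+x_{i,j},\\
c_{i,j}(x)&=x_{i,j-1}-2x_{i,j}+x_{i,j+1}
\end{align*}
have the weights $\beta_1,\gamma,\beta_2$, respectively. We assume throughout that
\[
\alpha_1,\dots,\alpha_4\ge0,\qquad\beta_1,\beta_2,\gamma>0.
\]
Let $E$ be the set of differences $e$ that have positive weight $w_e$ and involve a pixel of $\Omega$. By \cite[Lemma~2.2]{BW}, the noise free inpainting problem is to minimize
\begin{equation}\label{eq:J}
J(x)=\sum_{e\in E}w_e|e(x)|
\end{equation}
over the admissible images. Minimizers exist, since $J$ is continuous and is coercive in $y$. An \emph{$\varepsilon$-minimizer} is an admissible image whose value is within $\varepsilon$ of the minimum. The \emph{lifted problem} is the convex problem in which $\mathcal X$ is replaced by $\R^{m+n}$ and $f_\Sp$ by $(f_\Sp)_{2\pi}$.

Constants $C$ may change from line to line and depend only on $m,\alpha,\beta,\gamma$. The symbol $\asymp$ means equality up to such constants.

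\subsection{Measuring cross-talk}\label{ss:cross}

The model commutes with the addition of constants, so we measure deviations from zero. For $\delta>0$ and $0<Y\le\infty$ we define
\[
\Theta_\Omega(\delta,Y)=\sup\bigl\{|h_p|:\ p\in\Omega,\ (h,y)\text{ minimizes \eqref{eq:J} for data with }|f_\Sp|\le\delta,\ \|f_\R\|\le Y\bigr\}.
\]
The bounds on $f$ are meant pixelwise. Constant data show that $\Theta_\Omega(\delta,Y)\ge\delta$ for $\delta\le\pi$. Our main example is the \emph{scratch}
\[
S_L=\{1,\dots,L\}\times\{0\}.
\]
In row zero we abbreviate $x_i=x_{i,0}$.

\begin{remark}
For comparison, let $\beta_1=\beta_2=\gamma=0$, $\alpha_1>0$ and $\delta<\pi/2$. Fold the circle onto $[-\pi/2,\pi/2]$ by reflection and then truncate to $[-\delta,\delta]$. This map is $1$-Lipschitz. It strictly reduces the distance between a point outside $[-\delta,\delta]$ and a point inside. Hence each cyclic component of a first order minimizer stays in $[-\delta,\delta]$, for all linear data.
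\end{remark}

\subsection{Calibrations}\label{ss:cal}

A \emph{calibration} is a family $\sigma_e\in\R^n$, $e\in E$, with $\|\sigma_e\|\le w_e$ and
\begin{equation}\label{eq:bal}
\sum_{e\in E}\langle\sigma_e,e(v)\rangle=0\quad\text{for all }v\colon\Z^2\to\R^n\text{ vanishing outside }\Omega.
\end{equation}
If $\sigma_e$ is constant on one of the seven types, then that type contributes zero to~\eqref{eq:bal}, because the coefficients of a difference sum to zero. On admissible images the \emph{excess}
\begin{equation}\label{eq:X}
X(x)=\sum_{e\in E}\bigl(w_e|e(x)|-\langle\sigma_e,e(y)\rangle\bigr)
\end{equation}
differs from $J$ by a constant. All its summands are nonnegative.

\section{Bounds for the cross-talk}\label{sec:bounds}

In Subsections~\ref{ss:unwrap} and~\ref{ss:circ} we derive upper bounds that do not involve the linear data. Subsection~\ref{ss:bounded} treats bounded linear data. In Subsection~\ref{ss:lower} we construct matching examples and prove the main theorem.

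\subsection{Unwrapping for arbitrary linear data}\label{ss:unwrap}

For a scalar image $u$ we write $(e(u))_{e\in E}=Au|_\Omega+A'u|_{\Omega^C}$ with integer matrices $A,A'$. A \emph{circuit} is a nonzero vector $\zeta\in\ker A^\tT$ with inclusion-minimal support, scaled to have coprime integer entries. We let
\[
\Gamma(\Omega)=\max\{\|A'^\tT\zeta\|_1:\ \zeta\text{ a circuit}\}.
\]
A circuit has at most $|\Omega|+1$ nonzero entries, and they are bounded by minors of $A$ \cite[Proposition~3.2]{ENV}. Hadamard's inequality therefore gives
\begin{equation}\label{eq:had}
\Gamma(\Omega)\le4(|\Omega|+1)\,6^{|\Omega|/2}.
\end{equation}

We use the following classical criterion. For $g\in\R^E$ and $t_e\ge0$, the system $|(Au+g)_e|\le t_e$, $e\in E$, has a real solution $u$ if and only if
\begin{equation}\label{eq:farkas}
|\langle\zeta,g\rangle|\le\sum_{e}|\zeta_e|\,t_e\quad\text{for all circuits }\zeta.
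\end{equation}
Indeed, separating a box from an affine space gives this condition for all $\zeta\in\ker A^\tT$. Every such vector is a nonnegative combination of circuits whose nonzero entries agree with it in sign; see~\cite{Ro} or \cite[Lemma~2.1]{ENV}.

\begin{theorem}\label{thm:unwrap}
Let $|f_\Sp|\le\delta$ with $\Gamma(\Omega)\delta<\pi$, and let $f_\R$ be arbitrary. Then \eqref{eq:J} and the lifted problem have the same minimal value. The minimizers of \eqref{eq:J} are exactly the reductions modulo $2\pi$ of the lifted minimizers. Each of them satisfies
\begin{equation}\label{eq:res}
|e(h)|\le\sqrt m\,\Gamma(\Omega)\,\delta\qquad\text{for all }e\in E.
\end{equation}
\end{theorem}

\begin{proof}
In this proof $h$ denotes one cyclic component of a minimizer. We represent its given values in $[-\delta,\delta]$ and put $g=A'h|_{\Omega^C}$ and $r_e=(e(h))_{2\pi}$. A circuit $\zeta$ is an integer vector, so
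\begin{equation}\label{eq:cong}
\langle\zeta,r\rangle\equiv\langle\zeta,g\rangle\pmod{2\pi},\qquad|\langle\zeta,g\rangle|\le\Gamma(\Omega)\delta<\pi.
\end{equation}
It follows that $|\langle\zeta,g\rangle|\le|\langle\zeta,r\rangle|$. Thus \eqref{eq:farkas} holds for $t_e=|r_e|$. We obtain a real image $u$ that extends the given values and has $|e(u)|\le|r_e|$ for all $e$.

Fix $e^*$ with $r_{e^*}\ne0$. Suppose that \eqref{eq:farkas} were strict for all circuits with $\zeta_{e^*}\ne0$. Then it would remain true after lowering $t_{e^*}$ slightly. Replacing $h$ by a corresponding solution, taken modulo $2\pi$, would increase no summand of $J$ and would decrease one. This contradicts minimality. Hence there is a circuit with $\zeta_{e^*}\ne0$ and
\[
\sum_e|\zeta_e||r_e|=\langle\zeta,g\rangle\le\Gamma(\Omega)\delta.
\]
In particular $|r_{e^*}|\le\Gamma(\Omega)\delta$, which gives~\eqref{eq:res}. Also $|\langle\zeta,r\rangle|<\pi$, so \eqref{eq:cong} yields
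\[
\sum_e\zeta_er_e=\langle\zeta,g\rangle=\sum_e\zeta_e\,e(u)=\sum_e|\zeta_e||r_e|.
\]
This forces $r_{e^*}=\sgn(\zeta_{e^*})|r_{e^*}|=e^*(u)$. Therefore $e(u)=r_e$ for all $e\in E$.

Modulo $2\pi$, the image $u-h$ vanishes outside $\Omega$ and has zero horizontal second differences. Going through each row from left to right shows that $u\equiv h$. Treating every cyclic component in this way, we see that each minimizer has a lifting with the same energy. Reduction modulo $2\pi$ never increases the energy, and the remaining assertions follow.
\end{proof}

The bound \eqref{eq:res} is trivial if $\Gamma(\Omega)\delta\ge\pi$, so it holds for all $\delta$. Summing second differences along a row and using~\eqref{eq:had}, we get
\begin{equation}\label{eq:general}
\Theta_\Omega(\delta,\infty)\le C|\Omega|^2\bigl(\Gamma(\Omega)+1\bigr)\delta\le C\,3^{|\Omega|}\delta.
\end{equation}

\subsection{The circuits of a scratch}\label{ss:circ}

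An affine sequence with $v_1=0$ satisfies $v_{t+1}=-t\,v_0$. It acts as a lever that gains the factor $t$ on $t+1$ pixels. This is the familiar instability of spline interpolation at badly placed sites; cf.~\cite{dB}. With $\kappa=4^{1/5}$, all positive integers $t$ satisfy
\begin{equation}\label{eq:elem}
t\le\kappa^{t+1},\qquad t\le3^{t/3},
\end{equation}
and the first inequality is an equality for $t=4$. We show that no circuit does essentially better than a chain of such levers.

\begin{lemma}\label{lem:circ}
We have $\Gamma(S_L)\le C\,4^{L/5}$.
\end{lemma}

\begin{proof}
Let $v$ vanish outside $S_L$. The rows of $A$ are of three kinds.
\begin{itemize}
\item The differences $a_{i,0}$, $1\le i\le L$, give the \emph{bending rows} $\Delta^2v_i$.
\item The mixed and the horizontal first order differences give the \emph{slope rows} $\pm\Delta v_i$, $0\le i\le L$.
\item All other differences give \emph{point rows} $\pm v_i$ or $-2v_i$, $1\le i\le L$.
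\end{itemize}
Only the first and the last bending row involve given pixels.

Let $T$ be the support of a circuit. The linear dependencies among the rows in $T$ form a line, and every integer dependency is an integer multiple of the circuit. So it suffices to estimate one nonzero integer dependency.

We call the pair of pixels $i,i+1$ the \emph{link} $i$, for $0\le i\le L$. Cutting the chain of links at each pixel whose bending row is not in $T$ divides it into \emph{segments}. Cutting it at each pixel that has a point row in $T$ divides it into \emph{spans}. If $T$ contains two point rows at one pixel, these form the circuit. If it contains two slope rows in one segment, these and the bending rows between them give a dependency with entries $\pm1$. In both cases we are done. We now exclude these cases and call a segment \emph{free} if it has no slope row in $T$.

We write a dependency as
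\[
\sum_i\mu_i\Delta^2v_i+\sum_i\tau_i\Delta v_i+\sum_i\phi_iv_i=0,\qquad\mu_0=\mu_{L+1}=0,
\]
and set $\theta_i=\Delta\mu_i-\tau_i$. The identity says that $\phi_i=\theta_{i-1}-\theta_i$ for $1\le i\le L$. Hence
\begin{equation}\label{eq:theta}
\theta\text{ is constant on each span and sums to zero on each free segment.}
\end{equation}
Conversely, any such $\theta$ determines a unique dependency supported in $T$: we obtain $\tau$ from the sums over the other segments, $\mu$ from partial sums, and $\phi$ from differences. This dependency satisfies
\[
\|\phi\|_1+\|\tau\|_1+\|\mu\|_\infty\le5\|\theta\|_1.
\]
If $\theta$ is integral, twice this dependency is an integer combination of rows. So the solutions of~\eqref{eq:theta} form a line, and we have to find a nonzero integer solution with $\|\theta\|_1\le C\kappa^L$.

Let $G_0,\dots,G_N$ be the spans on which $\theta\ne0$, from left to right. As the solution is unique up to scale, at least $N$ free segments meet these spans. Each such segment meets at least two of them, hence two consecutive ones. A segment meeting $G_{\nu-1}$ and $G_\nu$ contains the last link of $G_{\nu-1}$, so there is at most one for each $\nu$. Consequently there are exactly $N$ such segments $I_1,\dots,I_N$, and $I_\nu$ meets just $G_{\nu-1}$ and $G_\nu$ among these spans. With $p_\nu=|I_\nu\cap G_{\nu-1}|$ and $q_\nu=|I_\nu\cap G_\nu|$, an integer solution is
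\[
\theta=(-1)^\nu p_1\cdots p_\nu\,q_{\nu+1}\cdots q_N\quad\text{on }G_\nu.
\]

Take links $i\le i'$ in its support. Each $I_\nu$ contributes a factor $p_\nu^2$, $p_\nu q_\nu$ or $q_\nu^2$ to $|\theta_i\theta_{i'}|$. We estimate these factors by~\eqref{eq:elem}.
\begin{itemize}
\item If $I_\nu\subset[i,i']$, the factor is $p_\nu q_\nu\le3^{|I_\nu|/3}$.
\item If $I_\nu$ misses $[i,i']$, the factor is at most $(|I_\nu|-1)^2\le\kappa^{2|I_\nu|}$.
\item For the at most two remaining segments it is at most $|I_\nu|^2\le C3^{|I_\nu|/3}$.
\end{itemize}
Since $\varrho=3^{1/3}/\kappa^2<1$, we get $|\theta_i\theta_{i'}|\le C\kappa^{2L}\varrho^{|i-i'|}$. If $|\theta|$ is largest at $i^*$, it follows that $|\theta_i|\le C\kappa^L\varrho^{|i-i^*|/2}$. Summing over $i$ completes the proof.
\end{proof}

On a scratch we have $|h_i|\le|c_{i,1}(h)|+3\delta$. Hence \eqref{eq:res} and Lemma~\ref{lem:circ} give
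\begin{equation}\label{eq:upexp}
\Theta_{S_L}(\delta,\infty)\le C\,4^{L/5}\delta.
\end{equation}

\subsection{Upper bounds for bounded linear data}\label{ss:bounded}

\begin{proposition}\label{prop:upper}
For $0<\delta\le Y<\infty$ we have
\[
\Theta_{S_L}(\delta,Y)\le C\min\bigl\{(L\delta Y)^{1/2},\ \delta^{1/4}Y^{3/4}\bigr\}.
\]
\end{proposition}

\begin{proof}
Let $x=(h,y)$ be a minimizer and fix $1\le i_0\le L$. We put
\[
I_k=\{1\le i\le L:\ |i-i_0|\le2k\},\qquad\partial I_k=I_{k+1}\setminus I_k.
\]
Then $|\partial I_k|\le4$. At most $C|I_k|$ differences involve a pixel of $I_k$. Their other pixels are given or lie in $\partial I_k$.

We first bound $x$ by Widman's hole filling argument~\cite{Wi}. We compare $x$ with the image obtained by setting $x=0$ on $I_k$, and use $|x_i|\le|c_{i,1}(x)|+6Y$. For $G_k=\sum_{i\in I_k}|x_i|$ this gives
\[
G_k\le C\bigl((k+1)Y+G_{k+1}-G_k\bigr),\quad\text{hence}\quad G_k\le(k+1)Y+\tfrac{C}{C+1}G_{k+1}.
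\]
The sequence $G_k$ is eventually constant, so iteration yields $G_0\le CY$. As $i_0$ was arbitrary, $|x_i|\le CY$ for all $i$. In particular,
\[
|e(x)|-\|e(y)\|\ge\frac{|e(h)|^2}{CY}\qquad\text{for all }e\in E.
\]

Next we set only $h$ to zero on $I_k$ and call the result $h'$. We have $|e(h',y)|\le\|e(y)\|+|e(h')|$. Minimality and the last estimate therefore give
\[
\sum_{i\in I_k}|c_{i,1}(h)|^2\le CY\Bigl(|I_k|\delta+\sum_{i\in\partial I_k}|h_i|\Bigr).
\]
We use $|h_i|\le|c_{i,1}(h)|+3\delta$ and $\delta^2\le\delta Y$. For $F_k=\sum_{i\in I_k}|h_i|^2$ we obtain
\begin{equation}\label{eq:F}
F_k\le C_1Y\Bigl(|I_k|\delta+\sqrt{F_{k+1}-F_k}\Bigr).
\end{equation}
The choice $k=L$ proves the first bound.

For the second one let $\Phi_k=F_k/(2C_1Y)^2$ and $\eta=2\delta/(C_1Y)$. Since $|h_i|\le CY$, we may take $C_1$ so large that $\Phi_0\le1$ and $\Phi_{k+1}-\Phi_k\le1$. By~\eqref{eq:F},
\[
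2\Phi_k\le(k+1)\eta+\sqrt{\Phi_{k+1}-\Phi_k}.
\]
Assume $\Phi_0>0$. As long as $k+1\le\Phi_0/\eta$, we get $\Phi_k^2\le\Phi_{k+1}-\Phi_k\le1$, and thus
\[
\frac1{\Phi_{k+1}}\le\frac1{\Phi_k}-\frac1{1+\Phi_k}\le\frac1{\Phi_k}-\frac12.
\]
Hence $\lfloor\Phi_0/\eta\rfloor\le2/\Phi_0$, which implies $\Phi_0^2\le3\eta$. This means $|h_{i_0}|^4\le C\delta Y^3$.
\end{proof}

\subsection{Lower bounds and the main theorem}\label{ss:lower}

Our example has two stages. In the first, the linear channel makes the hue on the scratch copy the increments of its two neighboring rows in turn. The given hues only oscillate, but the copied increments add up to $\ell\delta$ on $\ell$ pixels. In the second stage, $K$ levers multiply this value by $4^K$.

\begin{proposition}\label{prop:lower}
Let $n\ge1$ and $\beta_1\ge\beta_2$. There is $\varepsilon_0>0$, depending only on $\alpha,\beta,\gamma$, with the following property. Let $K\ge0$ be an integer and $\ell$ a positive multiple of $10$ such that
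\begin{equation}\label{eq:cond}
5K+4+\ell\le L,\qquad(\ell^2+16^K\ell)\,\delta\le\varepsilon_0Y<\infty,\qquad4^K\ell\delta\le\pi.
\end{equation}
Then there are data for $S_L$ with $|f_\Sp|\le\delta$ and $\|f_\R\|\le Y$ such that every minimizer satisfies $\max_i|h_i|\ge\frac124^K\ell\delta$.
\end{proposition}

\begin{proof}
A channel with zero data vanishes in every minimizer, since otherwise setting it to zero would decrease $J$. So we may assume $m=n=1$. We shift the scratch to the columns $i_0<i<5K+5$, where $i_0=5K+4-L\le-\ell$. Only the rows $|j|\le2$ and the columns $i\le5K+6$ are relevant. Congruences of indices are modulo $5$, and $P=\{5k+1:\ 0\le k<K\}$ is the set of pivots.

\emph{Step 1: the linear channel.} Let
\[
z_i=-1,\,1,\,2,\,1,\,2\quad\text{for }i\equiv0,1,2,3,4,
\]
except that $z_i=0$ for $i\in P$. Then $1\le|\Delta z_i|\le3$. For $i\ge0$ let $u_i=20$ if $i$ is even and $u_i=24$ if $i$ is odd. For $i<0$ we define $u_i$ by
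\[
\Delta u_i=-\Delta z_i\quad(i\text{ even}),\qquad\Delta u_i=0\quad(i\text{ odd}).
\]
The even numbers among ten consecutive integers cover each residue once. So $u$ has period $10$ on $i\le0$, and $|u_i-20|\le8$ for all $i$. Further let
\[
\psi_i=\frac{(i+\ell)_+}{\ell+5K+6}+\sum_{k=0}^{K+1}2^{k-K}(i-5k)_+.
\]
In the relevant columns, $0\le\psi_i\le25$ and $0\le\Delta\psi_i\le5$. We set
\[
g_{i,-1}=\psi_i-u_i,\qquad g_{i,0}=\psi_i,\qquad g_{i,1}=\psi_i+u_i+z_i,
\]
and choose $g_{i,\pm2}$ such that
\[
\bigl(c_{i,-1}(g),c_{i,1}(g)\bigr)=
\begin{cases}
(0,0)&\text{if }i\in P,\\
(1,-1)&\text{if }i\equiv0,1\text{ and }i\notin P,\\
(1,1)&\text{if }i\equiv2,3,4.
\end{cases}
\]
Then $|g|\le C_0$ with an absolute constant. The remaining second differences are
\[
a_{i,0}(g)=\Delta^2\psi_i,\quad c_{i,0}(g)=z_i,\quad b_{i,-1}(g)=\Delta u_i,\quad b_{i,0}(g)=\Delta u_i+\Delta z_i.
\]
For $i\ge0$ the two mixed differences are nonzero integers of the same sign. For $i<0$ exactly one of them vanishes. We call it $b_i^*$; it is $b_{i,0}$ for even $i$ and $b_{i,-1}$ for odd $i$. All vertical and diagonal first order differences in $E$ are at least $1$ on $g$.

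\emph{Step 2: a calibration.} We put $\sigma_e=w_e$ for all first order differences. For the mixed and the vertical second differences with $e(g)\ne0$ we put $\sigma_e=w_e\sgn e(g)$. For $i\in P$ let
\[
\sigma(c_{i,\pm1})=-\beta_2/2,\qquad\sigma(c_{i,0})=\beta_2/2.
\]
Let $\epsilon=\min\{\beta_1/10,\gamma/3\}$. We set $\omega_i=-\epsilon(z_i+1)$ for $i\le0$ and $\omega_i=0$ for $i>0$. With $\rho_i=0,4,3,2,1$ for $i\equiv0,1,2,3,4$ we define
\[
\sigma(a_{i,0})=\beta_1-\tfrac25\beta_2\rho_i+\omega_i.
\]
Since $\beta_2\le\beta_1$, this number lies in $[-\frac9{10}\beta_1,\beta_1]$. It equals $\beta_1$ for $i\equiv0$, in particular wherever $\Delta^2\psi_i\ne0$. Finally we define $\sigma(b_i^*)$, $i<0$, by
\begin{equation}\label{eq:tau}
\sigma(b_{i,-1})-\sigma(b_{i,0})=\Delta\omega_i.
\end{equation}
For both parities this gives $|\sigma(b_i^*)|=\gamma-\epsilon|\Delta z_i|\le\gamma-\epsilon$. Equation~\eqref{eq:tau} also holds for $i\ge0$, where both sides vanish.

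We compute the coefficient of $v_i$ in~\eqref{eq:bal}. The first order differences contribute zero. By~\eqref{eq:tau} the mixed differences contribute $-\Delta^2\omega_i$. The horizontal second differences contribute $\Delta^2\omega_i-\frac25\beta_2\Delta^2\rho_i$. Here $-\frac25\beta_2\Delta^2\rho_i$ equals $-2\beta_2$ for $i\equiv0$, equals $2\beta_2$ for $i\equiv1$, and vanishes otherwise. The vertical contribution $\sigma(c_{i,-1})-2\sigma(c_{i,0})+\sigma(c_{i,1})$ takes exactly the opposite values. So $\sigma$ is a calibration. By construction,
\begin{equation}\label{eq:slack}
\sigma_e\,e(g)=w_e|e(g)|\qquad\text{for all }e\in E.
\end{equation}

\emph{Step 3: the data and a competitor.} We define a real image $\bar h$. In row zero let
\[
\bar h_i=(i+\ell)_+\,\delta\quad(i\le0),\qquad\bar h_{5k}=(-4)^k\ell\delta\quad(0\le k\le K),\qquad\bar h_i=0\quad(i\ge5K+5),
\]
and let $\bar h$ be affine between consecutive multiples of $5$. Then $\bar h_i=0$ on $P$. In the other rows let $\bar h_{i,\pm1}=\pm\delta$ for odd $i\in(-\ell,0)$, and $\bar h=0$ elsewhere. The data are the values of $\bar x=(\bar h\bmod2\pi,\,Yg/C_0)$ outside the scratch. They satisfy the required bounds.

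The differences in $E$ that vanish on $g$ are the following:
\begin{itemize}
\item the $b_i^*$;
\item the $c_{i,j}$ with $i\in P$;
\item the $a_{i,0}$ with $i\notin\{-\ell,0,5,\dots,5K+5\}$;
\item the horizontal first order differences with $i<-\ell$.
\end{itemize}
All of them vanish on $\bar h$ as well. From \eqref{eq:slack} and $\sqrt{r^2+t^2}-|t|\le r^2/(2|t|)$ we therefore get
\[
X(\bar x)\le\frac CY\sum_{e(g)\ne0}\frac{e(\bar h)^2}{|e(g)|}.
\]
We split this sum into three parts. The horizontal differences of either order with $-\ell\le i<0$ have $|e(\bar h)|\le\delta$ and $e(g)\ge1/(\ell+5K+6)$. Those with $5k\le i<5k+5$, $0\le k\le K+1$, have $|e(\bar h)|\le C4^k\ell\delta$ and $e(g)\ge2^{k-K}$. All others have $|e(g)|\ge1$ and contribute at most $C\sum_p\bar h_p^2$. Altogether,
\begin{equation}\label{eq:exc}
X(\bar x)\le C(\ell^3+16^K\ell^2)\,\delta^2/Y.
\end{equation}

\emph{Step 4: every minimizer follows the competitor.} Let $x=(h,y)$ be a minimizer, so that $X(x)\le X(\bar x)$. Let $R$ consist of the $b_i^*$ with $i_0\le i<0$, the $a_{i,0}$ with $0<i<5K$ and $i\not\equiv0$, and the $c_{i,1}$ with $i\in P$. On $R$ we have $w_e^2-\sigma_e^2\ge1/C$. The Cauchy--Schwarz inequality gives
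\[
w_e\sqrt{r^2+t^2}-\sigma_et\ge\sqrt{w_e^2-\sigma_e^2}\;|r|,\qquad\text{hence}\qquad\sum_{e\in R}|e(h)|\le CX(\bar x).
\]
The cyclic image $d=h-\bar h$ vanishes outside the scratch, and $e(d)=e(h)$ on $R$. We have $b_i^*(d)=\pm\Delta d_i$ and $c_{i,1}(d)=d_i$. Moreover, every sequence satisfies
\begin{equation}\label{eq:lever}
d_{5k+5}=-4d_{5k}+5d_{5k+1}+\sum_{t=1}^4(5-t)\,\Delta^2d_{5k+t}.
\end{equation}
We sum the increments from $i_0$ to $0$ and then apply \eqref{eq:lever} for $k=0,\dots,K-1$. With~\eqref{eq:exc} this yields
\[
|d_{5K}|\le5\cdot4^K\sum_{e\in R}|e(h)|\le C\varepsilon_0\,4^K\ell\delta.
\]
Since $|\bar h_{5K}|=4^K\ell\delta\le\pi$, the assertion follows for small $\varepsilon_0$.
\end{proof}

We now combine the preceding results.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1$ and $\delta\le Y<\infty$, and put
\[
M=\min\bigl\{4^{L/5}\delta,\ (L\delta Y)^{1/2},\ \delta^{1/4}Y^{3/4},\ 1\bigr\},\qquad L_0=\tfrac52\log_4(Y/\delta).
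\]
Then $\Theta_{S_L}(\delta,Y)\le CM$. If $n\ge1$ and $\beta_1\ge\beta_2$, then also
\[
\Theta_{S_L}(\delta,Y)\ge
\begin{cases}
M/C&\text{if }L\le L_0\text{ or }L\ge2L_0,\\
M/(C\sqrt L)&\text{if }L_0<L<2L_0,
\end{cases}
\]
and consequently
\[
\Theta_{S_L}(\delta,\infty)\asymp\min\{4^{L/5}\delta,1\},\qquad\sup_L\Theta_{S_L}(\delta,Y)\asymp\min\{\delta^{1/4}Y^{3/4},1\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:upexp}, Proposition~\ref{prop:upper} and $|h|\le\pi\sqrt m$.

For the lower bound let $Z=Y/\delta$, so that $4^{L_0/5}=\sqrt Z$. We put $\Lambda=M/\delta$ if $L\le L_0$ or $L\ge2L_0$, and $\Lambda=M/(\delta\sqrt L)$ otherwise. We have to show that $\Theta_{S_L}(\delta,Y)\ge\Lambda\delta/C$. By definition,
\[
\Lambda\le4^{L/5},\qquad\Lambda^2\le LZ,\qquad\Lambda\le Z^{3/4},\qquad\Lambda\delta\le1,
\]
and in addition $\Lambda\le\sqrt Z$ or $L\ge2L_0$. Let $s=\min\{4^{-3},\varepsilon_0/2\}$. Since $\Theta_{S_L}(\delta,Y)\ge\delta$, we may assume that $\Lambda$ exceeds any fixed constant. Then $L$ and $Z$ are large as well.

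Let $\ell$ be the least positive multiple of $10$ with $\ell\ge s\Lambda^2/Z$. We have
\[
\ell\le10+s\min\{L,\sqrt Z,\Lambda^{2/3}\}\le s\Lambda.
\]
Let $K\ge0$ be the largest integer with $4^K\ell\le s\Lambda$. Then $4^K\ell\delta\le1$, and
\[
\ell^2+16^K\ell\le(10+s\sqrt Z)^2+sZ\le\varepsilon_0Z.
\]
If $\Lambda\le\sqrt Z$, then $\ell=10$, and $4^K\le4^{L/5-3}$ gives $5K\le L-15$. If $L\ge2L_0$, then $4^K\le Z^{3/4}$ gives $5K\le\frac32L_0\le\frac34L$, while $\ell+4\le14+sL\le L/4$. So \eqref{eq:cond} holds in both cases. As $4^K\ell>s\Lambda/4$, Proposition~\ref{prop:lower} proves the lower bound. The last two formulas follow by letting $Y\to\infty$ and $L\to\infty$, respectively.
\end{proof}

\begin{remark}
The choice $Y=\delta$ shows that the error is at most $C\delta$, uniformly in $L$, if the linear channels are absent or constant. So the amplification is due to the coupling. The assumption $\beta_1\ge\beta_2$ includes the choice $\beta_1=\beta_2$ made in the experiments of~\cite{BW}. If $\beta_1<\beta_2$, the lower bounds hold for vertical scratches by symmetry.
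\end{remark}

\section{Applications to data with two or more linear channels}\label{sec:appl}

In Subsection~\ref{ss:emul} we show that two linear channels can prescribe a weighted least squares problem for the cyclic ones. We apply this to thick regions in Subsection~\ref{ss:thick} and to the complexity of the scratch problem in Subsection~\ref{ss:np}. The condition $\beta_1\ge\beta_2$ is not needed in this section.

\subsection{Emulating weighted least squares}\label{ss:emul}

We say that $\Omega$ has a \emph{flat side of length $L$} if $\Omega\subset[-N,N]\times[0,N]$ for some $N$ and its part in row zero is $S_L$. Scratches and rectangles are examples. Let
\[
E_0=\{a_{i,0},\ c_{i,-1},\ c_{i,0}:\ 1\le i\le L\}.
\]

\begin{proposition}\label{prop:emul}
Let $n\ge2$ and let $\Omega$ have a flat side of length $L$. Let $f_\Sp$, weights $q_e\ge0$ for $e\in E_0$, and $0<\eta\le1$ be given. Then there are $f_\R$ and $\varepsilon>0$ such that the cyclic part of every $\varepsilon$-minimizer of $J$ is an $\eta$-minimizer of
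\[
Q(h)=\sum_{e\in E_0}q_e|e(h)|^2.
\]
For fixed $m,n$ and fixed rational parameters $\alpha,\beta,\gamma$, rational $f_\R$ and $\varepsilon$ can be computed from rational $q$ and $\eta$ in time polynomial in $N$ and their bit length.
\end{proposition}

\begin{proof}
Let $E_2\subset E$ consist of the horizontal and vertical second differences, and let $\mathbf n_1,\mathbf n_2$ be the first two unit vectors of $\R^n$. We put $s_e=\mathbf n_2$ for the vertical second differences and $s_e=\mathbf n_1$ for all other differences. Then $\sigma_e=w_es_e$ is constant on each type, so it is a calibration.

For a large integer $\lambda$ we start from the image
\[
g_{i,j}=(\varphi_i+\lambda ji^2)\,\mathbf n_1+\lambda j^2\,\mathbf n_2.
\]
We are free to prescribe $\Delta^2\varphi$, and we take $\Delta^2\varphi_i=\lambda$ for $i\notin[1,L]$. We may also change the second component at the given pixels $(i,-1)$ and $(i,-2)$, $1\le i\le L$, which no horizontal second difference in $E$ involves. In this way we achieve $e(g)=t_es_e$ for all $e\in E_2$, where
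\[
t_e=\frac{w_e}{q_e+1/\lambda}\quad(e\in E_0),\qquad t_e\ge\lambda\quad(e\in E_2\setminus E_0).
\]
We fix $\lambda$ so large that $Q_\lambda(h)=\sum_{e\in E_2}w_e|e(h)|^2/t_e$ satisfies $Q\le Q_\lambda\le Q+\eta/2$. Let $Q^*$ be the minimum of $Q_\lambda$.

The function $\chi_{i,j}=ij+i+(2N+4)j$ has $e(\chi)=0$ on $E_2$ and $e(\chi)\ge1$ on $E\setminus E_2$. We take $f_\R$ from the image
\[
\bar y=Tg+B\chi\,\mathbf n_1
\]
and put $\varepsilon=\eta/(16T)$. The number $T\ge1$ is chosen below, and $B$ depends on $T$.

Consider the excess of $(h^*,\bar y)$, where $h^*$ minimizes $Q_\lambda$. The differences in $E_2$ contribute at most $Q^*/(2T)$. Let $D=\pi\sqrt m+T\max_e\|e(g)\|$. For $B\ge2D$, each other difference contributes at most $w_eD^2/B$. We take $B$ so large that these terms sum to at most $\varepsilon$. Then every $\varepsilon$-minimizer $x=(h,\bar y+v)$ satisfies
\begin{equation}\label{eq:Xup}
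2T\,X(x)\le Q^*+\eta/4.
\end{equation}
Let $V=\max_p\|v_p\|$, and let $e(v)^\perp$ be the part of $e(v)$ orthogonal to $s_e$. Keeping only the terms from $E_2$ in~\eqref{eq:X}, we find
\begin{equation}\label{eq:Xlow}
2T\,X(x)\ge\sum_{e\in E_2}w_e\,\frac{|e(h)|^2+\|e(v)^\perp\|^2}{t_e+(4V+\pi\sqrt m)/T}.
\end{equation}

The image $v$ vanishes outside $\Omega$. Its first component is obtained by summing vertical second differences twice, and its other components by summing horizontal ones twice. Hence $V\le CN^2\max_{e\in E_2}\|e(v)^\perp\|$. Now \eqref{eq:Xup} and \eqref{eq:Xlow} give
\[
V^2\le CN^4(Q^*+1)\bigl(\max_et_e+V+1\bigr).
\]
So $V\le V_0$ with $V_0$ independent of $T$ and $B$. Using \eqref{eq:Xup} and \eqref{eq:Xlow} once more, we get
\[
Q_\lambda(h)\le\Bigl(Q^*+\frac\eta4\Bigr)\Bigl(1+\frac{4V_0+\pi\sqrt m}{T\min_et_e}\Bigr)\le Q^*+\frac\eta2
\]
for large $T$. Thus $Q(h)\le\min Q+\eta$.

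Finally, $Q^*\le CN^2(1+\max_eq_e)$. Therefore $\lambda,V_0,T,B$ can be taken to be explicit integers that are polynomially bounded in $N$, $1+\max_eq_e$ and $1/\eta$. This gives the last assertion.
\end{proof}

\subsection{Inpainting thick regions}\label{ss:thick}

For $5K\le L$ let
\[
R_K=\{a_{i,0}:\ 0<i<5K,\ 5\nmid i\}\cup\{c_{5k+1,-1}:\ 0\le k<K\}.
\]
Suppose that $f_\Sp$ vanishes except at the pixel $(0,0)$. Then $c_{i,-1}(h)=h_i$, and \eqref{eq:lever} shows that every admissible $h$ satisfies
\begin{equation}\label{eq:amp}
|h_{5K}-(-4)^Kh_0|\le5\cdot4^K\sum_{e\in R_K}|e(h)|.
\end{equation}
The right-hand side vanishes if $h_0,\dots,h_{5K}$ come from the broken line through the values $(-4)^k(h_0)_{2\pi}$ at the pixels $5k$.

\begin{corollary}\label{cor:thick}
Let $n\ge2$ and let $\Omega$ have a flat side of length $L\ge5$. Then
\[
\Theta_\Omega(\delta,\infty)\ge\min\{4^{\lfloor L/5\rfloor}\delta,\ \pi\}.
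\]
\end{corollary}

\begin{proof}
Let $K=\lfloor L/5\rfloor$. We give the first cyclic component the value $\min\{\delta,4^{-K}\pi\}$ at $(0,0)$ and set all other cyclic data to zero. We apply Proposition~\ref{prop:emul} with $q_e=1$ on $R_K$ and $q_e=0$ otherwise. Then $\min Q=0$, and the assertion follows from \eqref{eq:amp} as $\eta\to0$.
\end{proof}

\subsection{A complexity threshold for scratches}\label{ss:np}

We fix $m,n$ and rational parameters $\alpha,\beta,\gamma$. An instance of the \emph{scratch problem} consists of the data around $S_L$ and a rational tolerance $\varepsilon>0$. Linear values are rational, cyclic values are rational multiples of $\pi$, and all numbers are written in binary. The task is to find an $\varepsilon$-minimizer of $J$ in the same format.

\begin{theorem}\label{thm:np}
\begin{enumerate}
\item[(i)] There is a constant $C$ such that the scratch problem can be solved in polynomial time for instances with $|f_\Sp|\le4^{-L/5}/C$.
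\item[(ii)] Let $n\ge2$ and fix $\rho>0$. Then the scratch problem is NP-hard for instances with $|f_\Sp|\le4^{-L/5+L^\rho}$, even if $f_\Sp$ is nonzero at only one pixel.
\end{enumerate}
In both parts the linear data are unrestricted.
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:unwrap} and Lemma~\ref{lem:circ}, an $\varepsilon$-minimizer of the lifted problem reduces to an $\varepsilon$-minimizer of $J$. The lifted functional is convex and Lipschitz. The terms $c_{i,1}$ confine its minimizers to a ball whose radius has polynomial bit length. So the ellipsoid method~\cite{GLS} applies.

(ii) We reduce from the NP-complete problem \textsc{Partition}~\cite{Ka}. It asks whether positive integers $s_1,\dots,s_k$, $k\ge2$, admit signs $\epsilon_\nu=\pm1$ with $\sum_\nu\epsilon_\nu s_\nu=0$. As in reductions to nonconvex quadratic programming~\cite{Sa}, each sign is encoded by a double well. Here the two wells lie on either side of the hue $\pi$.

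Let $S=\sum_\nu s_\nu$, $K=(2k)^{\lceil1/\rho\rceil}$ and $L=5K+2k$. We give the first cyclic component the value $4^{-K}\pi$ at $(0,0)$ and set all other cyclic data to zero. Since $L^\rho\ge2k$, the required bound on $f_\Sp$ holds. The functional $Q$ is a sum over the cyclic components, so we may assume $m=1$. For admissible $h$ we write
\[
i_l=5K+1+l,\qquad\xi_l=(h_{i_l}-\pi l)_{2\pi},\qquad-1\le l\le2k.
\]
Then $\xi_{2k}=0$, and $a_{i_l,0}(h)\equiv\Delta^2\xi_l$ modulo $2\pi$. Let $W=1/(640k^2S^2)$. With a small $\vartheta>0$ and a large $U$, both fixed below, we choose the weights
\[
\begin{array}{ll}
U&\text{on }R_K,\text{ on }c_{i_0,-1},\text{ and on }a_{i_l,0}\text{ for }l=1,3,\dots,2k-1,\\[2pt]
W&\text{on }a_{i_l,0}\text{ for }l=0,2,\dots,2k-2,\\[2pt]
1&\text{on }c_{i_{2\nu-1},0}\text{ for }1\le\nu\le k,\\[2pt]
p_\nu=4\vartheta s_\nu/(1-\vartheta s_\nu)&\text{on }c_{i_{2\nu-1},-1}\text{ for }1\le\nu\le k.
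\end{array}
\]
All other weights are zero. If $\xi=\xi_{2\nu-1}$ satisfies $|\xi|\le\pi/2$, the last two terms for this $\nu$ add up to
\begin{equation}\label{eq:well}
4\xi^2+p_\nu(\pi-|\xi|)^2=(4+p_\nu)\bigl(|\xi|-\pi\vartheta s_\nu\bigr)^2+4\pi^2\vartheta s_\nu.
\end{equation}
Let $\eta=\vartheta^2/k$. We claim that, if a solution of \textsc{Partition} exists, every $\eta$-minimizer of $Q$ yields one through the signs $(-1)^\nu\sgn\xi_{2\nu-1}$.

Given a solution $(\epsilon_\nu)$, we build a competitor. On the first $5K$ pixels we use the broken line from Subsection~\ref{ss:thick}, so that $\xi_{-1}=0$. We continue with
\[
\xi_0=0,\qquad\xi_{2\nu-1}=(-1)^\nu\epsilon_\nu\pi\vartheta s_\nu,\qquad\xi_{2\nu}=2\xi_{2\nu-1}-\xi_{2\nu-2}.
\]
Then $(-1)^\nu\xi_{2\nu}=2\pi\vartheta\sum_{\mu\le\nu}\epsilon_\mu s_\mu$. So $\xi_{2k}=0$, as required, and $|\xi_l|\le2\pi\vartheta S$. The terms with weight $U$ vanish. Those with weight $W$ sum to at most $kW(8\pi\vartheta S)^2\le\eta$. By~\eqref{eq:well}, every $\eta$-minimizer $h$ therefore satisfies
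\begin{equation}\label{eq:Qup}
Q(h)\le4\pi^2\vartheta S+2\eta\le42\vartheta S.
\end{equation}

From now on $\xi$ refers to such an $h$. Its differences with weight $U$ are at most $r_U=(42\vartheta S/U)^{1/2}$, and those with weight $W$ are at most $r_W=(42\vartheta S/W)^{1/2}$. In particular $|\xi_0|\le r_U$, and \eqref{eq:amp} gives $|\xi_{-1}|\le CK4^Kr_U$. Summing second differences, we get
\[
|\xi_l|\le Ck^2\bigl(K4^Kr_U+r_W\bigr).
\]
We take $\vartheta=1/(C'k^8S^3)$ with a large integer constant $C'$. We then take an integer $U$ of polynomial bit length such that
\[
|\xi_l|\le1/k\quad\text{for all }l,\qquad r_U\le\vartheta/k.
\]
Now \eqref{eq:well} applies. Together with \eqref{eq:Qup} and the Cauchy--Schwarz inequality it gives
\begin{equation}\label{eq:near}
\sum_{\nu=1}^k\bigl||\xi_{2\nu-1}|-\pi\vartheta s_\nu\bigr|\le(k\eta/2)^{1/2}\le\vartheta.
\end{equation}
Furthermore, since $\xi_{2k}=0$,
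\[
2\sum_{\nu=1}^k(-1)^\nu\xi_{2\nu-1}=-\xi_0-\sum_{\nu=1}^k(-1)^\nu\Delta^2\xi_{2\nu-1}.
\]
Modulo $2\pi$, the right-hand side is within $(k+1)r_U\le2\vartheta$ of zero. The left-hand side has absolute value at most $2<\pi$. Hence $|\sum_\nu(-1)^\nu\xi_{2\nu-1}|\le\vartheta$. By~\eqref{eq:near}, no $\xi_{2\nu-1}$ vanishes, and
\[
\Bigl|\sum_{\nu=1}^k(-1)^\nu\sgn(\xi_{2\nu-1})\,s_\nu\Bigr|\le\frac2\pi<1.
\]
This integer is therefore zero, which proves the claim.

Proposition~\ref{prop:emul} turns $Q$ and $\eta$ into an instance of the scratch problem in polynomial time. We decide \textsc{Partition} by reading the signs from a solution of that instance and testing them.
\end{proof}

\section*{Discussion and Future Research}

For the noise free model, our results confirm the qualitative statement of~\cite{BW}: sufficiently small cyclic data can be unwrapped whatever the linear channels are. They also show that, on a scratch, a smallness condition which ignores the linear channels and keeps the hue nearly constant has to be exponentially restrictive. Under the assumptions of Theorem~\ref{thm:main}, the condition that keeps it nearly constant for all lengths is that $\delta Y^3$ be small.

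All lower bounds are worst case statements, and the linear data in them are specially designed. The exponential regime needs $Y/\delta$ to be exponential in $L$. The hardness result uses exponentially large linear values and an exponentially small tolerance. It says nothing about images of fixed bit depth. For linear channels normalized to $[0,1]$, the relevant statement is the law $\delta^{1/4}$.

Several questions remain open. For an $L\times L$ square and $n\ge2$, Corollary~\ref{cor:thick} and \eqref{eq:general} place the largest amplification factor between $4^{\lfloor L/5\rfloor}$ and $C3^{L^2}$. We do not know whether Theorem~\ref{thm:np}(ii) holds with one linear channel. We have not determined the exact order for $L_0<L<2L_0$, and we have not treated the model for noisy data.

\end{document}
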